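# Efficient Inference on Crustal Deformations without a Noise Model: A Sharp Condition on the Missing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocities, seasonal amplitudes and offsets of geodetic stations are estimated from long records with gaps and strongly dependent noise. Voirol et al. (2026) derived the limit law of least squares in this setting, for stationary errors and Markov gaps. We construct an estimator that is asymptotically equivalent to generalized least squares with known covariance, together with a consistent standard error. The noise is nonparametric and its memory parameter may lie anywhere in $[0,3/2)$, which includes flicker noise and random walks. The design is arbitrary, the gaps may be deterministic, and the cost is nearly linear in the record length. When a positive fraction of the record is observed and the number of regressors is bounded, such inference is possible for all designs if and only if no lag is observed a nonzero but bounded number of times.

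*Keywords:* Adaptive Estimation, Wavelet Variance, GNSS Time Series, Missing Data, Long-Memory Processes

## 1 Introduction

Permanent Global Navigation Satellite System (GNSS) stations record the motion of the Earth's crust daily, often for decades. The uncertainty of the resulting velocities is governed by slowly varying noise, and outages leave gaps throughout the records. Since a network contains thousands of stations, a useful method must handle both features at low cost.

Voirol et al. (2026) proposed Wavelet Moment Regression (WAMORE) for this purpose. It fits the trajectory by least squares and a parametric noise model by matching wavelet variances. Their main results (Theorems 2 and 3 of that paper) give the limit law of the least-squares estimator when the gaps follow a two-state Markov chain and the errors are stationary, with memory parameter $d<1/2$.

Three questions remain. First, flicker noise ($d=1/2$) and random walks ($d=1$) are not covered, although both appear in their application. Second, consistency of the fitted noise model, on which the standard errors rest, is proved under short memory and correct specification (their Theorems 4 and 5). Third, least squares is inefficient, and with gaps it can be inconsistent (Remark 2 below).

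**Contributions**: This work addresses all three questions.

1. We give a feasible estimator with the *precision of generalized least squares under the true covariance*, and a consistent standard error. This holds for every $d\in[0,3/2)$, with no parametric noise model and hence no model selection.
2. We allow *arbitrary designs* with up to $n^{1-\delta}$ columns, and replace the Markov mechanism by a condition on the number of observed pairs at each lag.
3. We show that this condition is *necessary* when the number of regressors is bounded. It holds for all gap patterns whose missing fraction is bounded below one half, and the constant one half is sharp.
4. We compute the estimator in *nearly linear time*, wherever the gaps are located.

**Organization**: Section 2 recalls the model and earlier work. Section 3 presents the method and its properties, and Section 4 concludes. The proofs are in the appendices.

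## 2 Current Modeling Approaches

Let $S\subset\{1,\dots,n\}$ be the set of observed epochs and let $N=|S|$. The observations satisfy
$$\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon=(\varepsilon_i)_{i\in S},\qquad \mathbf X\in\mathbb R^{N\times p}.$$
In geodesy, the columns of $\mathbf X$ represent an intercept, a trend, seasonal terms, offsets and post-seismic relaxations. The target is $\theta=\mathbf c^{\rm T}\boldsymbol\beta$ with $\mathbf c\ne\mathbf 0$, for example the velocity. The objects $S,\mathbf X,p,\boldsymbol\beta,\mathbf c$ are deterministic and may all change with $n$. Random gaps that are independent of the errors are handled by conditioning.

### 2.1 Existing Methodologies

For complete records with short memory, efficient regression under an unknown spectrum goes back to Hannan (1963). Under stationary long memory, Dahlhaus (1995) obtained efficient estimators for polynomial and related designs, and Hidalgo and Robinson (2002) did so for stochastic regressors. These two are the closest predecessors of our efficiency statement. Robinson (2005) treated nonstationary parametric fractional errors with power trends, and Al-Harby and Mliki (2026) proved oracle equivalence for the drift of a parametric sum of fractional Brownian motions. Ing et al. (2016) estimated the inverse covariance matrix of long-memory errors in spectral norm, without conditions on the design. All of these works assume complete data.

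With gaps, spectral estimation from observed pairs originates with Parzen (1963), and Mondal and Percival (2010) estimated wavelet variances through the semivariogram. Datta and Du (2012) and Rho and Vogelsang (2019) studied robust standard errors under weak dependence. Bos et al. (2013) and Pypkowski et al. (2025) gave fast likelihood-based methods for parametric noise. To our knowledge, no earlier result attains efficiency for general designs under gaps and nonparametric long memory, or identifies the gap patterns for which this is possible.

## 3 Adaptive Wavelet Moment Regression

### 3.1 Modeling Approach with Arbitrary Gaps

Let $z(\lambda)=|1-e^{\mathrm i\lambda}|$. Integrals are over $[-\pi,\pi]$, and a spectral density $f$ corresponds to the autocovariances $\int e^{\mathrm ih\lambda}f$. A *linear process* has the form $\sum_{k\in\mathbb Z}a_ke_{i-k}$, where $\sum a_k^2<\infty$ and the $e_k$ are i.i.d. with mean 0, variance 1 and $\mathbb E|e_0|^{2+\eta}<\infty$ for some $\eta>0$.

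**Assumption 1 (Error Process):** *Let $f=z^{-2d}g$, where $0\le d<3/2$ and $g$ is even, continuous and strictly positive on $[-\pi,\pi]$. If $d<1/2$, then $\{\varepsilon_i\}$ is a linear process with spectral density $f$. If $d\ge1/2$, then $\{\varepsilon_i-\varepsilon_{i-1}\}$ is a linear process with spectral density $z^2f$.*

Both $d$ and $g$ are unknown, and no modulus of continuity is imposed on $g$. The assumption covers Gaussian white noise plus any finite sum of independent Gaussian Matérn, stationary power-law, flicker and random-walk components. Flicker noise is understood here in its version with stationary increments.

**Assumption 2 (Fixed Design):** *For some $\delta>0$ and all large $n$, we have $N\ge\delta n$ and $\operatorname{rank}\mathbf X=p\le n^{1-\delta}$. If $d\ge1/2$, the first column of $\mathbf X$ is constant and $c_1=0$.*

The last requirement excludes only the absolute level, which is not identified when the model specifies increments alone.

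Let $N_h=\#\{i:\ i\in S,\ i+h\in S\}$ be the number of observed pairs at lag $h\in\mathbb Z$.

**Assumption 3 (No Rare Lag):** *For every fixed $h\ge1$ and $R>0$, and for all large $n$, either $N_h=0$ or $N_h\ge Rp$.*

Some lags may never be observed, so $f$ need not be identifiable.

Let $\mathcal W=\mathbb R^S$ if $d<1/2$, and $\mathcal W=\{w\in\mathbb R^S:\sum_jw_j=0\}$ otherwise. For $w\in\mathcal W$, put $W(\lambda)=\sum_jw_je^{\mathrm ij\lambda}$ and
$$Q(w)=\operatorname{var}(w^{\rm T}\boldsymbol\varepsilon)=\int|W|^2f .$$
The weights of linear unbiased estimators of $\theta$ form the set $\mathcal A=\{w:\mathbf X^{\rm T}w=\mathbf c\}\subset\mathcal W$. Our benchmark is the generalized least-squares *oracle*
$$w^\star=\arg\min_{\mathcal A}Q,\qquad \theta^\star=w^{\star\rm T}\mathbf Y,\qquad \sigma_n^2=Q(w^\star).$$
For Gaussian errors, $\theta^\star$ is the maximum-likelihood estimator with $f$ known.

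### 3.2 Inference

The method uses empirical semivariograms at short lags and a fitted power law at long lags. The power law is fitted by wavelet moment matching (Guerrier et al., 2013), with Haar filters adapted to the observed epochs as in Girardi and Sweldens (1997). The two parts are joined by a taper. Tapering towards zero is standard under short memory (McMurry and Politis, 2010), but it can destroy relative accuracy under long memory (Tian and Yao, 2020). We therefore taper towards the power law.

For a matrix $\mathbf H$ whose $B$ rows are zero-sum filters on $S$, define
$$\hat\nu(\mathbf H)=B^{-1}\min_{\mathbf b}\|\mathbf H(\mathbf Y-\mathbf X\mathbf b)\|_2^2 .$$
For $0\le t<3/2$, let $v_t(h)=\int(1-\cos h\lambda)z^{-2t}$. Put $\gamma_t(h)=\int\cos(h\lambda)z^{-2t}$ if $t<1/2$, and $\gamma_t=-v_t$ otherwise.

**Algorithm 1 (Adaptive Wavelet Moment Regression)**

1. *Short lags.* Let $M$ be the largest integer not exceeding $\log n$ such that every $1\le h\le2M$ has $N_h=0$ or $N_h\ge pe^M$. For such $h$ with $N_h>0$, set $\hat v(\pm h)=\hat\nu(\mathbf H)/2$, where the rows of $\mathbf H$ form the $N_h$ observed differences at lag $h$. Set $\hat v=0$ elsewhere.

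2. *Wavelet scales.* Let $L=\lceil(N/p)^{1/4}\rceil$. For $\ell\in\{L,L^2\}$, form $\lfloor N/(2\ell)\rfloor$ disjoint groups of $2\ell$ consecutive elements of $S$. Keep the half of the groups, rounded up, with the shortest time spans. Each retained group gives a row of $\mathbf H_\ell$, namely the mean of its last $\ell$ values minus the mean of its first $\ell$ values. Set $\hat\nu_\ell=\hat\nu(\mathbf H_\ell)$. Let $V_\ell(t)$ be the average of $\int|H_b|^2z^{-2t}$ over the transfer functions $H_b$ of these rows.

3. *Matching.* Let $\Delta=1/(2\lceil\log^2n\rceil)$. Among the multiples $t$ of $\Delta$ in $[0,3/2)$, let $\tilde d$ minimize
$$\big|\log(\hat\nu_{L^2}/\hat\nu_L)-\log\{V_{L^2}(t)/V_L(t)\}\big| .$$
If $\tilde d>(\log n)^{-1/2}$, set $\hat d=\tilde d$, $\hat\kappa=\hat\nu_L/V_L(\hat d)$ and $m=M$. Otherwise set $\hat d=\hat\kappa=0$ and $m=\lceil\sqrt M\rceil$.

4. *Tapering.* Let $K(\lambda)=(2\pi)^{-1}\sum_{|h|\le2m-2}k_he^{\mathrm ih\lambda}$ be the Jackson kernel, which is proportional to $\{\sin(m\lambda/2)/\sin(\lambda/2)\}^4$ and has $k_0=1$. Let $\omega_h$ be proportional to $(M-|h|)_+N_h$, with $\sum_{h\in\mathbb Z}\omega_h=1$. With $\hat u=\hat v-\hat\kappa v_{\hat d}$, set
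$$\hat\gamma(h)=\hat\kappa\gamma_{\hat d}(h)+k_h\Big\{\sum_j\omega_j\hat u(j)-\hat u(h)\Big\},\qquad \hat Q(w)=\sum_{i,j\in S}w_iw_j\hat\gamma(i-j).\tag{1}$$

5. *Output.* Return $\hat\theta=\hat w^{\rm T}\mathbf Y$ and $\hat\sigma^2=\hat Q(\hat w)$, where $\hat w=\arg\min_{\mathcal A}\hat Q$.

The proofs show that every step is well defined with probability tending to one. The output is arbitrary otherwise. Unobserved lags never enter $\hat Q$.

**Theorem 1 (Efficient Inference):** *Under Assumptions 1–3, as $n\to\infty$:*

*(i) $\displaystyle\sup_{w\in\mathcal W\setminus\{0\}}|\hat Q(w)/Q(w)-1|\xrightarrow{p}0$.*

*(ii) $(\hat\theta-\theta^\star)/\sigma_n\xrightarrow{p}0$ and $\hat\sigma/\sigma_n\xrightarrow{p}1$.*

*(iii) If the innovations are Gaussian, then $(\hat\theta-\theta)/\hat\sigma\xrightarrow{\mathcal D}\mathcal N(0,1)$. The same limit holds for general innovations if $d<1/2$ and $\max_{i\in S}\mathbf X_{i\cdot}^{\rm T}\boldsymbol\Phi\mathbf X_{i\cdot}\to0$, where $\boldsymbol\Phi=(\mathbf X^{\rm T}\boldsymbol\Sigma^{-1}\mathbf X)^{-1}$ and $\boldsymbol\Sigma=\operatorname{var}(\boldsymbol\varepsilon)$.*

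Let $\zeta_\alpha$ be the $1-\alpha/2$ standard normal quantile. In the cases covered by (iii), the interval $\hat\theta\pm\zeta_\alpha\hat\sigma$ has limiting coverage $1-\alpha$ and is asymptotically as short as the oracle interval. Part (i) also gives consistent standard errors for every linear unbiased estimator, including least squares.

**Corollary 1 (Gap Patterns):** *Under Assumptions 1 and 2, the conclusions of Theorem 1 hold in each of the following cases.*

*(a) $S=\{i\le n:Z_i=1\}$, where $\{Z_i\}$ is any stationary ergodic binary process independent of the errors, and Assumption 2 holds almost surely.*

*(b) $S$ is arbitrary and $\liminf N/n>1/2$.*

*(c) $S$ is arbitrary, and at most $pr_n$ suitably chosen observations are first discarded, where $r_n\to\infty$ is any prescribed sequence. Here the oracle refers to the retained observations, on which $\mathbf X$ is assumed to keep full rank.*

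Case (a) contains the Markov mechanism of Voirol et al. (2026). They retain stations with less than 40% missing data, and case (b) shows that this rule alone suffices.

**Remark 1:** The last condition in (iii) holds for designs with bounded rows and $\lambda_{\min}(\mathbf X^{\rm T}\mathbf X)\ge n/C$, such as those considered in that paper. Indeed, splitting $\int|W|^2f$ at $|\lambda|=1/n$ gives $\|\boldsymbol\Sigma\|_{\rm op}=O(n^{2d})$. Hence $\mathbf X_{i\cdot}^{\rm T}\boldsymbol\Phi\mathbf X_{i\cdot}=O(n^{2d-1})$.

**Remark 2:** The gain over least squares can be one of rate. Take a standard Gaussian random walk and observe each epoch independently with probability $\mu\in(0,1)$. Use an intercept and $x_i=\cos(\lambda_0i)$, with $0<\lambda_0<\pi$. The least-squares weights for the amplitude are $w_i=Z_i(x_i-\bar x)/D_n$, where $\bar x$ is the mean over $S$ and $D_n\sim\mu n/2$. By the invariance principle for $\sum_{i\le k}(Z_i-\mu)x_i$, the conditional variance satisfies
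$$\sum_{k<n}\Big(\sum_{i\le k}w_i\Big)^2\xrightarrow{\mathcal D}\frac{2(1-\mu)}{\mu}\int_0^1\mathbb B(u)^2\,\mathrm du,$$
where $\mathbb B$ is a Brownian bridge. Least squares is therefore inconsistent. In contrast, regression on the observed first differences shows that $\sigma_n^2=O(1/n)$ almost surely, so $\hat\theta$ is $\sqrt n$-consistent.

### 3.3 Necessity of the Gap Condition

When $p$ is bounded, Assumption 3 is a property of $S$ alone. It cannot be weakened, even for short-memory errors.

**Theorem 2 (Necessity):** *Suppose that $S$ violates Assumption 3 with $p=1$, and let $\alpha\in(0,1)$. Then there are one-column designs and two Gaussian processes satisfying Assumption 1 with $d=0$ for which no sequence of intervals $I_n=I_n(\mathbf Y)$ satisfies*
$$\liminf_n\mathbb P(\beta\in I_n)\ge1-\alpha\qquad\text{and}\qquad|I_n|\le\{1+o_p(1)\}\,2\zeta_\alpha\sigma_n$$
*under both processes and for every $\beta\in\mathbb R$.*

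Thus, for Gaussian errors, bounded $p$ and $N\ge\delta n$, valid intervals of oracle length exist for all designs exactly when Assumption 3 holds. The set consisting of the even epochs and epoch 1 has $N_1=1$ and $N/n\to1/2$. The constant in Corollary 1(b) is therefore sharp.

### 3.4 Computation

**Theorem 3 (Nearly Linear Cost):** *Under Assumptions 1–3, a version of $(\hat\theta,\hat\sigma)$ satisfying Theorem 1 can be computed with $O(n\log^4n+np^2\log n)$ arithmetic operations and evaluations of elementary and Gamma functions.*

## 4 Conclusion

Efficient inference for trajectory models requires neither a parametric noise model nor a model for the gaps, and it remains possible under flicker and random-walk noise. For records of positive density with a bounded number of regressors, the only obstruction is a lag that is observed too rarely to be learned.

The results are asymptotic for each fixed $f$. They give no uniform protection against a random-walk component too small to be detected in a given record. The tuning constants were chosen to simplify the proofs, and finite-sample performance is not studied. Finally, Assumption 1 does not contain every stationary process allowed by Voirol et al. (2026), whose least-squares limits also admit nonlinear mixing errors and, under long memory, innovations with only two moments.

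## Appendices

Appendix A proves the statistical results. It bounds the errors of the empirical moments (A.3), the fitted power law (A.4) and the taper (A.5), and then proves Theorem 1 and Corollary 1 (A.6) and Theorem 2 (A.7). Appendix B proves Theorem 3.

## A Statistical Properties

### A.1 Notation

Except in A.7, Assumptions 1–3 are in force and $n$ is large. Constants $C$ depend only on $\delta$ and the law of the errors. Assumption 3 gives $M\to\infty$, and Assumption 2 gives $\log L\asymp\log n$. Set $\kappa=g(0)$ if $d>0$, and $\kappa=0$ if $d=0$.

For an even function $r$ and a quadratic form $E$ on $\mathcal W$, write
$$P_r(w)=\int|W|^2r,\qquad v[r](h)=\int(1-\cos h\lambda)\,r,\qquad v=v[f],$$
$$\|r\|_d=\sup_{0<|\lambda|\le\pi}|\lambda|^{2d}|r(\lambda)|,\qquad\|E\|=\sup_{w\in\mathcal W\setminus\{0\}}\frac{|E(w)|}{Q(w)}.$$
Since $f\asymp|\lambda|^{-2d}$ and $d\ge0$,
$$Q(w)\ge\|w\|_2^2/C,\qquad\|P_r\|\le C\|r\|_d .\tag{2}$$

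### A.2 Auxiliary Results

We use two published results.

**Lemma 1 (von Bahr and Esseen, 1965):** *If $1\le q\le2$ and the $U_j$ are independent and centered, then $\mathbb E|\sum_jU_j|^q\le2\sum_j\mathbb E|U_j|^q$.*

**Lemma 2 (Hunt et al., 1973, for power weights):** *If $|d|<1/2$, the Fourier partial sums of any function in $L^2(|\lambda|^{-2d}\mathrm d\lambda)$ converge to it in that space.*

### A.3 Consistency of the Empirical Moments

**Lemma 3:** *Let $\mathbf H$ have $B\ge p$ zero-sum rows with transfer functions $H_b$, and let $\nu=B^{-1}\sum_b\int|H_b|^2f$. Suppose that, for some $A,\ell\ge1$,*
$$|H_b(\lambda)|^2\le A\ell^2\lambda^2,\qquad\|\mathbf H\|_{\rm op}^2\le A/\ell,\qquad\nu\ge\ell^{2d-1}/A .$$
*Then $\mathbb E|\hat\nu(\mathbf H)/\nu-1|\le CA^2(p/B)^a$, where $a>0$ depends only on $d$ and $\eta$.*

*Proof.* Let $\xi=\mathbf H\boldsymbol\varepsilon$ and $\Gamma=\operatorname{var}(\xi)$, so that $\operatorname{tr}\Gamma=B\nu$. Put $x=(p/B)^{1/3}$. Split the spectral integral for $\Gamma$ at $|\lambda|=x/\ell$. This gives positive semidefinite low- and high-frequency parts $\Gamma'$ and $\Gamma''$ with
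$$\operatorname{tr}\Gamma'\le CAB\ell^{2d-1}x^{3-2d},\qquad\|\Gamma''\|_{\rm op}\le CA\ell^{2d-1}x^{-2d}.$$
Every orthogonal projection $\Pi$ of rank at most $p$ therefore satisfies
$$\operatorname{tr}(\Pi\Gamma)\le\operatorname{tr}\Gamma'+p\|\Gamma''\|_{\rm op}\le\tau B\nu,\qquad\tau=CA^2(p/B)^{1-2d/3}.$$
In particular, $\|\Gamma\|_{\rm op}\le\tau B\nu$. If $\Pi$ projects onto the columns of $\mathbf{HX}$, then $B\hat\nu(\mathbf H)=\|\xi\|_2^2-\|\Pi\xi\|_2^2$ and $\mathbb E\|\Pi\xi\|_2^2\le\tau B\nu$.

Since $\xi$ is linear in the innovations, $\|\xi\|_2^2=\sum_{j,k}G_{jk}e_je_k$, where $G$ is positive semidefinite and has the same nonzero eigenvalues as $\Gamma$. The off-diagonal sum has second moment at most $2\operatorname{tr}\Gamma^2\le2\tau(B\nu)^2$. For the diagonal, Lemma 1 with $q=\min(2,1+\eta/2)$ gives
$$\mathbb E\Big|\sum_jG_{jj}(e_j^2-1)\Big|^q\le C\sum_jG_{jj}^q\le C\tau^{q-1}(B\nu)^q .$$
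Hence $\mathbb E|\hat\nu(\mathbf H)/\nu-1|\le C(\tau+\tau^{1/2}+\tau^{1-1/q})$. The claim follows with $a=(1-2d/3)(1-1/q)$. ∎

For the differences at lag $h$, Lemma 3 applies with $\ell=1$ and $A=Ch^2$, by (2). Moreover, $\nu=2v(h)\le Ch^2$. Thus $\mathbb E|\hat v(h)-v(h)|\le Ch^6e^{-aM}$ for every observed lag $h\le2M$, and Markov's inequality gives
$$\mathbb P\Big(\max_{1\le h\le2M,\ N_h>0}|\hat v(h)-v(h)|>M^{-2}\Big)\le CM^9e^{-aM}\to0 .\tag{3}$$

### A.4 Consistency of $\hat d$ and $\hat\kappa$

**Lemma 4:** *If $d=0$, then $\mathbb P(\hat d=\hat\kappa=0)\to1$. If $d>0$, then $\hat\kappa\xrightarrow{p}\kappa$, and there is a deterministic sequence $d_n=d+o(1/\log n)$ such that $\mathbb P(|\hat d-d_n|\le2\Delta)\to1$.*

*Proof.* Let $\ell\in\{L,L^2\}$. There are at least $N/(4\ell)$ groups, and their spans sum to at most $n$. Each retained group therefore has span at most $D\ell$, where $D=8/\delta$. The mean epochs of its two halves differ by at least $\ell$. Taylor expansion about its first epoch, together with Parseval's identity, gives
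$$\ell|\lambda|-D^2\ell^2\lambda^2\le|H_b(\lambda)|\le D\ell|\lambda|,\qquad\int|H_b|^2=4\pi/\ell .$$
Integrate the lower bound over $|\lambda|\le1/(2D^2\ell)$. For an upper bound, split the integral at $|\lambda|=1/\ell$. We obtain
$$C^{-1}\le\ell^{1-2t}V_\ell(t)\le C/(3-2t),\qquad0\le t<3/2 .\tag{4}$$

Let $\nu_\ell$ be the quantity $\nu$ of Lemma 3 for $\mathbf H_\ell$. The ratio $\nu_\ell/V_\ell(d)$ is a weighted average of $g$. If $d>0$, it tends to $g(0)$, because frequencies outside any fixed neighborhood of zero contribute $O(1/\ell)=o(\ell^{2d-1})$ to $V_\ell(d)$.

The rows of $\mathbf H_\ell$ have disjoint supports, so $\|\mathbf H_\ell\|_{\rm op}^2=2/\ell$. Also, $p/B\le C(p/N)^{1/2}$. Lemma 3 with $A=C$ gives $\hat\nu_\ell/\nu_\ell=1+O_p(n^{-a'})$ for some $a'>0$.

Write $\hat\rho=\log(\hat\nu_{L^2}/\hat\nu_L)$, $\rho_n=\log(\nu_{L^2}/\nu_L)$ and $\psi_\ell(t)=\log\{\ell^{1-2t}V_\ell(t)\}$. Step 3 matches $\hat\rho$ with
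$$R(t)=(2t-1)\log L+\psi_{L^2}(t)-\psi_L(t).$$
By (4), $R(t)=(2t-1)\log L+O(\log\log n)$ uniformly on the grid, while $\hat\rho=(2d-1)\log L+O_p(1)$. Comparison with the grid point nearest to $d$ yields $\tilde d-d=O_p(\log\log n/\log n)$. This settles the case $d=0$.

Now let $d>0$. Each $\psi_\ell$ is convex by Hölder's inequality. By (4), these functions are therefore uniformly Lipschitz on a fixed interval $I$ around $d$. On $I$, the function $R$ is increasing, with difference quotients at least $\log L$. Let $R^{-1}$ denote its inverse there.

Since $\rho_n-R(d)\to0$, the point $d_n=R^{-1}(\rho_n)$ satisfies $d_n=d+o(1/\log n)$. Moreover, $R^{-1}(\hat\rho)=d_n+o_p(\Delta)$. With probability tending to one, $\hat d=\tilde d\in I$, so $\hat d$ is a grid neighbor of $R^{-1}(\hat\rho)$ and $|\hat d-d_n|\le2\Delta$. Finally, on that event, $|\log\{V_L(\hat d)/V_L(d)\}|\le C|\hat d-d|\log n\to0$. Hence $\hat\kappa\xrightarrow{p}g(0)$. ∎

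### A.5 Bias of the Taper

In this subsection, $m=M$ if $d>0$ and $m=\lceil\sqrt M\rceil$ if $d=0$. By Lemma 4, the algorithm makes this choice with probability tending to one.

Let $F(\mu)=\sum_h\omega_h\cos h\mu$. For even $r$ with $\int\lambda^2|r|<\infty$, define
$$\begin{aligned}Tr(\lambda)&=\frac1{2\pi}\sum_hk_h\Big\{\sum_j\omega_jv[r](j)-v[r](h)\Big\}e^{\mathrm ih\lambda}\\&=\int\Big\{\frac{K(\lambda-\mu)+K(\lambda+\mu)}2-F(\mu)K(\lambda)\Big\}r(\mu)\,\mathrm d\mu .\end{aligned}\tag{5}$$
The gap pattern enters $T$ only through $F$ and $M$.

**Lemma 5:** *(a) If $d>0$, then $\|Tr\|_d\le C\|r\|_d$. (b) In all cases, $\|(I-T)(f-\kappa z^{-2d})\|_d\to0$.*

*Proof.* The sequences $(M-|h|)_+$ and $N_h$ are positive semidefinite, and so is their product. Hence $F\ge0$. Apply the Cauchy–Schwarz inequality over the $n+M-1$ windows of length $M$ that meet $\{1,\dots,n\}$:
$$\sum_h(M-|h|)_+N_h=\sum_s\big|S\cap[s,s+M-1]\big|^2\ge\frac{(MN)^2}{n+M}.$$
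It follows that $\omega_h\le\omega_0\le2/(\delta M)$. Therefore
$$0\le F\le1,\qquad1-F(\mu)\le M^2\mu^2/2,\qquad\int F=2\pi\omega_0\le C/M .\tag{6}$$
For $j\le2$ and $|\lambda|\le\pi$, the $j$th derivative of $\sin(m\lambda/2)/\sin(\lambda/2)$ is bounded by $Cm^{j+1}/(1+m|\lambda|)$. The normalizing constant of $K$ is of order $m^{-3}$. Thus
$$|K^{(j)}(\lambda)|\le Cm^{j+1}(1+m|\lambda|)^{-4},\qquad j\le2,\quad|\lambda|\le\pi .\tag{7}$$

(a) Here $m=M$. Let $\|r\|_d\le1$, and note that $M^{2d}(1+M|\lambda|)^{-4}\le|\lambda|^{-2d}$. We divide the integral in (5) into four parts.

- On $|\mu|\le1/M$, (6) and (7) bound the expression in braces by $C\mu^2M^3(1+M|\lambda|)^{-4}$. Since $2d<3$, this part contributes at most $CM^{2d}(1+M|\lambda|)^{-4}$.
- On $|\mu|>1/M$, we have $|r|\le M^{2d}$. The term containing $F$ contributes at most $K(\lambda)M^{2d}\int F\le CM^{2d}(1+M|\lambda|)^{-4}$.
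- Where $|\mu|>1/M$ and $|\mu|\ge|\lambda|/2$, the terms $K(\lambda\pm\mu)$ contribute at most $C|\lambda|^{-2d}$, because $\int K=1$.
- Where $1/M<|\mu|<|\lambda|/2$, the points $\lambda\pm\mu$ are at distance at least $|\lambda|/2$ from $2\pi\mathbb Z$. The same terms then contribute at most $CM^{2d}(M|\lambda|)^{-3}$. This is at most $C|\lambda|^{-2d}$, since the region is empty unless $M|\lambda|>2$.

Adding the four bounds proves (a).

(b) If $r$ is continuous and even on $[-\pi,\pi]$, then
$$Tr-r=(K*r-r)-K\int Fr .$$
The first term tends to zero uniformly. By (6) and (7), the second has $\|\cdot\|_d$-norm $O(m^{1-2d}/M)$, which tends to zero for both choices of $m$. This proves (b) when $d=0$.

When $d>0$, the function $f-\kappa z^{-2d}=z^{-2d}\{g-g(0)\}$ is a $\|\cdot\|_d$-limit of continuous even functions, obtained by cutting it off near zero. The uniform bound in (a) extends the convergence to this function. ∎

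**Lemma 6:** *If $d>0$ and $t=t_n=d+o(1/\log n)$, then $r=z^{-2t}-z^{-2d}$ satisfies $\|P_r\|+\|P_{Tr}\|\to0$.*

*Proof.* We always have $|W|^2\le n\|w\|_2^2$. For zero-sum $w$, we also have $|W(\lambda)|^2\le n^3\lambda^2\|w\|_2^2$. Use the first bound if $d<1/2$ and the second otherwise. For $\lambda_n=n^{-C_0}$, with $C_0$ a sufficiently large constant, they give
$$\int_{|\lambda|\le\lambda_n}|W|^2(z^{-2t}+z^{-2d})\le n^{-2}\|w\|_2^2,\qquad w\in\mathcal W .\tag{8}$$

Write $r=r'+r''$, where $r'$ is the restriction of $r$ to $|\lambda|>\lambda_n$. On that set, $(t-d)\log z\to0$ uniformly, so $\|r'\|_d\to0$. By (2) and Lemma 5(a), $\|P_{r'}\|+\|P_{Tr'}\|\to0$.

By (2) and (8), $\|P_{r''}\|\to0$. Applying (8) to the difference of two observed epochs gives $|v[r''](h)|\le n^{-2}$ whenever $N_h>0$. Since $|k_h|\le1$, the matrix of $P_{Tr''}$ on $S$ has entries bounded by $2n^{-2}$. Hence $\|P_{Tr''}\|\le C/n$. ∎

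### A.6 Efficiency of $\hat\theta$

*Proof of Theorem 1.* We first use discretization, in the manner of Le Cam (1960). If $d>0$, Lemma 4 shows that, with probability tending to one, $\hat d$ equals one of at most five deterministic numbers of the form $d+o(1/\log n)$. It suffices to treat each of these sequences separately. We may thus replace $\hat d$ in (1) by a deterministic $t=d+o(1/\log n)$, while keeping $\hat\kappa$. If $d=0$, we may take $t=\hat\kappa=0$. In both cases, $m$ is as in A.5.

*Part (i).* Define the deterministic forms
$$E_0=P_{(I-T)z^{-2t}},\qquad Q_n=P_{Tf}+\kappa E_0 .$$
Then
$$Q_n-Q=-P_{(I-T)(f-\kappa z^{-2d})}+\kappa P_{(I-T)(z^{-2t}-z^{-2d})},$$
so $\|Q_n-Q\|\to0$ by (2) and Lemmas 5 and 6. For $d>0$, these lemmas also give $\|E_0\|\le C$.

For an observed lag $1\le h\le2M$, let $E_h$ be the form with matrix entries $k_{i-j}(2\omega_h-\mathbb 1\{|i-j|=h\})$. Its absolute row sums are bounded, because $\omega_h\le C/M$. Hence $\|E_h\|\le C$ by (2). Comparing (1) with (5) gives
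$$\hat Q=Q_n+\sum_h\xi_hE_h,\qquad\xi_0=\hat\kappa-\kappa,\qquad\xi_h=\hat v(h)-v(h)\quad(h\ge1).\tag{9}$$
The sum runs over the observed lags $1\le h\le2M$ and, if $d>0$, also over $h=0$.

By Lemma 4, there is a deterministic sequence $b_0\to0$ with $\mathbb P(|\xi_0|>b_0)\to0$. Put $b_h=M^{-2}$ for $h\ge1$. By (3), the event $\Omega_n=\{|\xi_h|\le b_h\text{ for all }h\}$ has probability tending to one. Since $\sum_hb_h\to0$, (9) proves (i).

*Part (ii).* Taking minima over $\mathcal A$ in (i) gives $\hat\sigma/\sigma_n\xrightarrow{p}1$. The other assertion needs a further argument, because $\hat w$ depends on $\boldsymbol\varepsilon$.

Let $w_n=\arg\min_{\mathcal A}Q_n$. The vector $w^\star$ is $Q$-orthogonal to $\mathcal K=\ker\mathbf X^{\rm T}\subset\mathcal W$. Hence
$$Q(w_n-w^\star)=Q(w_n)-\sigma_n^2=o(\sigma_n^2).$$
Both vectors are deterministic, so $(w_n-w^\star)^{\rm T}\boldsymbol\varepsilon=o_p(\sigma_n)$.

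Equip $\mathcal W$ with the inner product given by $Q_n$. Regard each $E_h$ as a self-adjoint operator, whose norm is at most $C$, and let $\Pi$ be the orthogonal projection onto $\mathcal K$. Then $\Pi w_n=0$ and $\hat w-w_n\in\mathcal K$. The first-order condition for $\hat w$ therefore reads
$$\hat w=w_n-\sum_h\xi_h\Pi E_h\hat w .$$
Let $b=C\sum_hb_h$, which tends to zero. On $\Omega_n$, the Neumann series for this equation converges, and
$$|(\hat w-w_n)^{\rm T}\boldsymbol\varepsilon|\le\sum_{s\ge1}\ \sum_{h_1,\dots,h_s}b_{h_1}\cdots b_{h_s}\,\big|(\Pi E_{h_1}\cdots\Pi E_{h_s}w_n)^{\rm T}\boldsymbol\varepsilon\big| .$$
Every weight vector on the right is deterministic. For deterministic $w\in\mathcal W$, we have $\mathbb E|w^{\rm T}\boldsymbol\varepsilon|\le Q(w)^{1/2}\le2Q_n(w)^{1/2}$. The right side thus has expectation at most
$$2Q_n(w_n)^{1/2}\sum_{s\ge1}b^s=o(\sigma_n).$$
Since $\hat\theta-\theta^\star=(\hat w-w^\star)^{\rm T}\boldsymbol\varepsilon$, this proves (ii).

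*Part (iii).* By (ii), it suffices to consider $U_n=(\theta^\star-\theta)/\sigma_n$. In the Gaussian case, $U_n$ is exactly standard normal.

In the other case, $U_n=\sum_ju_{nj}e_j$ with $\sum_ju_{nj}^2=1$. By Lindeberg's theorem, it is enough to show that $\max_j|u_{nj}|\to0$. Since $\boldsymbol\Sigma w^\star=\mathbf X\boldsymbol\Phi\mathbf c$ and $\sigma_n^2=\mathbf c^{\rm T}\boldsymbol\Phi\mathbf c$,
$$\max_{i\in S}|\operatorname{cov}(U_n,\varepsilon_i)|\le\max_{i\in S}(\mathbf X_{i\cdot}^{\rm T}\boldsymbol\Phi\mathbf X_{i\cdot})^{1/2}\to0 .\tag{10}$$

Suppose that $|u_{nj_n}|$ stays away from zero along a subsequence, and shift time so that $j_n=0$. The transfer functions $W_n$ of the shifted weights $w^\star/\sigma_n$ have unit norm in $L^2(f)$. Along a further subsequence, $W_n$ converges weakly to some $W_\infty$, and the indicators of the shifted sets $S$ converge pointwise to the indicator of a set $S_\infty\subset\mathbb Z$.

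We have $u_{n0}=(2\pi)^{-1}\int W_n\bar A$, where $A(\lambda)=\sum_ka_ke^{\mathrm ik\lambda}$ and $|A|^2=2\pi f$. This is a continuous linear functional of $W_n$, so $W_\infty\ne0$.

Fourier coefficients are also continuous functionals on $L^2(f)$, because $f$ is bounded below. Those of $W_\infty$ therefore vanish outside $S_\infty$. By (10), $W_\infty$ is orthogonal in $L^2(f)$ to $e^{\mathrm ij\lambda}$ for every $j\in S_\infty$. It is thus orthogonal to all of its own Fourier partial sums. Lemma 2 gives $W_\infty=0$, a contradiction. ∎

*Proof of Corollary 1.* (a) If $\mathbb E(Z_0Z_h)=0$, then $N_h=0$ for all $n$, almost surely. Otherwise $N_h/n\to\mathbb E(Z_0Z_h)>0$ almost surely, by the ergodic theorem. Since $p=o(n)$, Assumption 3 holds almost surely. Apply Theorem 1 conditionally on $\{Z_i\}$ and use bounded convergence.

(b) The sets $S$ and $S-h$ lie in an interval of $n+h$ integers. Hence $N_h\ge2N-n-h$, which is of order $n$.

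(c) Choose integers $M'\to\infty$ with $2M'e^{M'}\le\min(r_n,\log n)$. While some $1\le h\le2M'$ has $0<N_h<pe^{M'}$, delete the later epoch of every pair at that lag. A lag treated in this way has $N_h=0$ from then on. At most $2M'pe^{M'}$ epochs are therefore deleted, and this number is $o(n)$ and at most $pr_n$. The retained set satisfies Assumption 3, and it satisfies Assumption 2 with $\delta/2$ in place of $\delta$. ∎

### A.7 Necessity of Assumption 3

*Proof of Theorem 2.* Along a subsequence, $1\le N_h\le R$ for some fixed $h$ and $R$. Let process 0 be standard Gaussian white noise. Let process 1 be Gaussian with spectral density $(1+\tfrac12\cos h\lambda)/(2\pi)$. It has variance 1, covariance $1/4$ at lag $h$, and no other correlation.

Let $D\subset S$ consist of the epochs that belong to a pair at lag $h$, so that $|D|\le2R$. Pass to a further subsequence on which the covariance matrix of process 1 on $D$, listed in increasing order, is constant. Let $\mathbf X$ be the indicator of $i=\min D$, and note that $i+h\in S$. Write $\mathbb P_{k,\beta}$ for the law of $\mathbf Y$ under process $k$.

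Each $\mathbb P_{k,\beta}$ is the product of a fixed nondegenerate Gaussian law on $D$ and the standard Gaussian law on $S\setminus D$. The likelihood ratio between any two of them is therefore a fixed function of $\mathbf Y_D$. Consequently, events whose $\mathbb P_{1,0}$-probability tends to zero also have $\mathbb P_{0,\beta}$-probability tending to zero, for each $\beta$.

Suppose that intervals $I_n$ as in the statement exist. Under process 1, $Y_i-Y_{i+h}/4$ is unbiased for $\beta$ and has variance $15/16$, so $\sigma_n<0.97$. Thus $|I_n|\le2(0.99)\zeta_\alpha$ with probability tending to one under $\mathbb P_{1,0}$, and hence under every $\mathbb P_{0,\beta}$. The midpoint $\bar I_n$ of the interval then satisfies
$$\liminf_n\mathbb P_{0,\beta}(|\bar I_n-\beta|\le0.99\,\zeta_\alpha)\ge1-\alpha\qquad\text{for every }\beta .$$

Give $\beta$ the prior $\mathcal N(0,s^2)$. Under process 0, the posterior is normal with variance $(1+s^{-2})^{-1}$. The prior average of the probability above is therefore at most
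$$\mathbb P\big\{|\mathcal N(0,1)|\le0.99\,\zeta_\alpha(1+s^{-2})^{1/2}\big\}.$$
For large $s$, this is less than $1-\alpha$, which contradicts Fatou's lemma. ∎

## B Computational Results

Sums of autoregressions are a familiar approximation to power-law noise (see, e.g., Dmitrieva et al., 2015). We use such a sum only as a preconditioner, so accuracy up to a constant factor suffices.

*Proof of Theorem 3.* The residual mean squares in Steps 1 and 2 cost $O(np^2\log n)$. For each $t$, the autocovariances of $z^{2-2t}$ obey a one-term recursion, as do those of $z^{-2t}$ when $t<1/2$ (Hosking, 1981). Cumulative sums then give $v_t$ and $\gamma_t$ up to lag $n$ in $O(n)$ operations. The value $V_\ell(t)$ is the inner product of $-v_t$ with the average autocorrelation sequence of the filters, which is computed once by the fast Fourier transform. Steps 1–4 therefore cost $O(np^2\log n+n\log^2n)$.

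For Step 5, let $J=\lceil\log^2n\rceil$. Put $\phi=1$ if $\hat d=0$, and otherwise
$$\phi=1+\sum_{j=0}^J4^{j\hat d}(1+4^jz^2)^{-2}.$$
Let $\boldsymbol\Lambda$ be the covariance matrix on $S$ of a process with spectral density $\phi$.

Suppose that $\hat d$ lies in a fixed compact subset of $(0,3/2)$. Summing the geometric series on either side of $4^jz^2=1$ gives $\phi\le Cz^{-2\hat d}$. Keeping a single term gives $\phi\ge z^{-2\hat d}/C$ for $z\ge2^{-J}$, and hence for $|\lambda|>\lambda_n$. Combine these bounds with Lemmas 4 and 6, (8) and Theorem 1(i). With probability tending to one,
$$C^{-1}w^{\rm T}\boldsymbol\Lambda w\le\hat Q(w)\le Cw^{\rm T}\boldsymbol\Lambda w,\qquad w\in\mathcal W .\tag{11}$$
When $d=0$, (11) follows directly from Lemma 4 and Theorem 1(i).

We have $1+4^jz^2=|1-\varrho_je^{\mathrm i\lambda}|^2/(1-\varrho_j)^2$, where $\varrho_j\in(0,1)$ solves $\varrho_j/(1-\varrho_j)^2=4^j$. Thus $\phi$ describes white noise plus $J+1$ independent second-order autoregressions. This is a state-space model of dimension $O(J)$ whose transition matrix has $2\times2$ diagonal blocks. The Kalman filter, skipping the missing epochs (Jones, 1980), gives an implicit Cholesky factorization of $\boldsymbol\Lambda^{-1}$ in $O(nJ^2)$ operations. Each product with $\boldsymbol\Lambda^{-1}$ then costs $O(nJ)$, by running the filter and its transpose.

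Let $\hat{\boldsymbol\Gamma}=(\hat\gamma(i-j))_{i,j\in S}$ and $\mathbf G=\mathbf X^{\rm T}\boldsymbol\Lambda^{-1}\mathbf X$. Start from $w^{(0)}=\boldsymbol\Lambda^{-1}\mathbf X\mathbf G^{-1}\mathbf c$, which minimizes $w^{\rm T}\boldsymbol\Lambda w$ on $\mathcal A$. Obtain $w^{(k+1)}$ by minimizing $\hat Q$ on the line through $w^{(k)}$ with direction
$$(\boldsymbol\Lambda^{-1}-\boldsymbol\Lambda^{-1}\mathbf X\mathbf G^{-1}\mathbf X^{\rm T}\boldsymbol\Lambda^{-1})\hat{\boldsymbol\Gamma}w^{(k)} .$$
This is steepest descent on $\mathcal A$ in the inner product $\boldsymbol\Lambda$. By (11), each step multiplies $\hat Q(w^{(k)}-\hat w)$ by at most $1-C^{-2}$, and $\hat Q(w^{(0)}-\hat w)\le C^2\hat Q(\hat w)$. Hence $Q(w^{(J)}-\hat w)\le n^{-2}\sigma_n^2$ with probability tending to one.

The variable $\sup_{w\in\mathcal W\setminus\{0\}}(w^{\rm T}\boldsymbol\varepsilon)^2/Q(w)$ has mean $\dim\mathcal W\le n$. It follows that
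$$(w^{(J)}-\hat w)^{\rm T}\mathbf Y=O_p(n^{-1/2}\sigma_n),\qquad\hat Q(w^{(J)})/\hat Q(\hat w)\xrightarrow{p}1 .$$
Theorem 1 therefore remains true with $w^{(J)}$ in place of $\hat w$.

Since $\hat{\boldsymbol\Gamma}$ is a submatrix of a Toeplitz matrix, a product with it costs $O(n\log n)$. The setup and the $J$ iterations together cost $O(nJ^2+npJ+np^2)$. Finally, $p\log^2n\le p^2\log n+\log^3n$, so the total cost is $O(n\log^4n+np^2\log n)$. ∎
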